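# Minimax Classification & Clustering of General Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax excess risk of classification and of clustering for $k$ Gaussian classes in $\mathbb R^p$ whose proportions, means and covariance matrices are all unknown. No separation is assumed. For every fixed $k$, with $m$ labeled and $n$ unlabeled samples, the classification rate is

$$\frac1{\sqrt m}+\min\Big\{\sqrt{\frac pm},\Big(\frac pn\Big)^{\frac1{4k}}\Big\}+\min\Big\{\sqrt{\frac{p^2}m},\Big(\frac{p^2}n\Big)^{\frac14}\Big\},$$

capped at one and with no logarithmic loss. Clustering has the same rate when $k\ge3$. When $k=2$, its first term becomes $\min\{m^{-1/2},n^{-1/14}\}$. Thus, without labels, clustering two general Gaussians to within $\varepsilon$ of the Bayes error takes $\Theta(p^2/\varepsilon^4+1/\varepsilon^{14})$ samples. On the line, this exceeds the $\Theta(1/\varepsilon^{12})$ samples needed to estimate the means and variances. The upper bounds rest on a dimension reduction theorem, which locates all means and covariances in a space of bounded dimension even when the components themselves cannot be estimated.

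## 1 Introduction

We study classification and clustering of $k$ Gaussian classes, each with its own unknown proportion, mean and covariance. The learner has $m$ labeled and $n$ unlabeled samples in dimension $p$, and either sample may be empty. We give lower and upper bounds on the excess risk that match for all $m$, $n$ and $p$.

Li, Yi, Caramanis and Ravikumar [16] put classification and clustering on one scale by measuring both against the Bayes error. They treated two balanced isotropic classes and left general Gaussians open. At the least favorable separation, their rates are $(p/m)^{1/2}$ from labeled data and $(p/n)^{1/4}$ from unlabeled data.

For classification, we show that the general problem splits into three parts, of dimensions $1$, $p$ and $p^2$. They correspond to the proportions, the means and the covariances. Each part is learned from whichever sample is better for it, so the rate is a sum of minima.

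For clustering, we show that two classes behave differently from three or more. Two classes can be clustered without labels, at the rate $n^{-1/14}+(p^2/n)^{1/4}$. With three or more, labels are as necessary as they are for classification.

The following table restates the results as the number of unlabeled samples that is necessary and sufficient for excess risk $\varepsilon$.

| Labeled samples | Unlabeled samples, up to constants |
|---|---|
| $m\ll 1/\varepsilon^2$ | $p^2/\varepsilon^4+1/\varepsilon^{14}$ for clustering with $k=2$; otherwise no number suffices |
| $1/\varepsilon^2\ll m\ll p/\varepsilon^2$ | $p^2/\varepsilon^4+p/\varepsilon^{4k}$ |
| $p/\varepsilon^2\ll m\ll p^2/\varepsilon^2$ | $p^2/\varepsilon^4$ |
| $p^2/\varepsilon^2\ll m$ | $0$ |

The main difficulty is that a difference between means can imitate a difference between variances. Because of this, estimating the components takes $\varepsilon^{-(8k-4)}$ unlabeled samples even in fixed dimension [17], which can be far more than the table allows. We instead test the data along complex directions in which all the fitted covariances vanish at once. In such a direction the fitted mixture has the moments of a point mass. Comparing with it takes $2k$ moments, where comparing two general mixtures takes $4k-2$.

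**Related Work** The relative value of labeled and unlabeled samples is a classical question [7, 18]. For two symmetric isotropic Gaussians, [15] finds the limiting Bayes risk and [1] treats sparse means. In the same model, [19] extends [16] and shows that the joint minimax rate is the better of the supervised and unsupervised rates. Our formula shows exactly how this changes for general Gaussians. Sparse quadratic discriminant analysis is studied in [5], and clustering with a shared unknown covariance in [4, 8], all under separation conditions.

Most work without separation concerns parameter estimation. Hardt and Price [13], building on [14], obtain the exponent $12$ for two univariate components. In dimension $p$, with comparable covariances, they learn the components in total variation from $\tilde O(p^6/\varepsilon^{12})$ samples. Nguyen, Le, Rinaldo and Ho [17] give sharp rates for $k$ components with unequal covariances in fixed dimension. Sharp dependence on $p$ is known for identity covariance [11] and for one shared unknown covariance [3], where the rate is $(p/n)^{1/(4k)}$. These results do not determine the excess risk (see Section 4.3).

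Two ingredients have close precedents. The lower bound for the mean term adapts the quadrature construction of [20, 10, 3]. The plan of first finding the covariances up to low-rank errors, and then a subspace for the means and those errors, appears in [2]. There the dimension of the subspace grows as the error shrinks, and the sample size is $p^{O(k)}$. We need bounded dimension and optimal sample size.

## 2 Problem Setup

### 2.1 Classification

A model $\theta=(\pi_j,\mu_j,\Sigma_j)_{j\le k}$ specifies
$$\Pr[Y=j]=\pi_j,\qquad X\mid Y=j\sim\mathcal N(\mu_j,\Sigma_j).$$
We write $\phi_j$ for the density of class $j$ and $\phi$ for the standard Gaussian density. A rule $\mathsf C:\mathbb R^p\to\{1,\dots,k\}$ has classification error $\Pr[\mathsf C(X)\ne Y]$. The Bayes rule picks the largest $\pi_j\phi_j(x)$, and its error is $\mathcal R^*$.

### 2.2 Clustering

As in [16], the clustering error of $\mathsf C$ is $\min_\sigma\Pr[\mathsf C(X)\neq\sigma(Y)]$, where $\sigma$ ranges over permutations of the labels. Its smallest value is again $\mathcal R^*$.

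### 2.3 Excess risk

Subtracting $\mathcal R^*$ from the two errors gives the excess risks $\mathcal E^{\rm clu}_\theta(\mathsf C)\le\mathcal E^{\rm cla}_\theta(\mathsf C)$. A rule is trained on $m$ copies of $(X,Y)$ and $n$ copies of $X$, all independent. Define
$$\mathcal M^{\rm cla}(m,n)=\inf_{\hat{\mathsf C}}\sup_{\theta\in\Theta}\mathbb E_\theta\big[\mathcal E^{\rm cla}_\theta(\hat{\mathsf C})\big],$$
and define $\mathcal M^{\rm clu}(m,n)$ in the same way. With $1/0=\infty$, put
$$\varepsilon_1=\min\{(p/m)^{1/2},(p/n)^{1/(4k)}\},\qquad \varepsilon_2=\min\{(p^2/m)^{1/2},(p^2/n)^{1/4}\}.$$

### 2.4 Assumptions

Fix $k\ge2$ and a constant $B\ge B_0(k)$. The class $\Theta$ consists of all models with
$$\pi_j\ge1/B,\qquad\|\mu_j\|\le B,\qquad B^{-1}I\preceq\Sigma_j\preceq BI.$$
Classes may be arbitrarily close, and $\|\Sigma_i-\Sigma_j\|_F$ may be of order $\sqrt p$. Constants $c,C$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$ and $B$.

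The norm $\|\cdot\|$ is the Euclidean or operator norm. For a subspace $V$, we write $P_V$ for the orthogonal projection and $\mathrm{Sym}(V)$ for the symmetric matrices with range in $V$.

## 3 Bounds for Gaussian Classification

### 3.1 Lower Bound

**Theorem 1** (Classification excess risk lower bound). *For all $p\ge1$ and $m,n\ge0$,*
$$\mathcal M^{\rm cla}(m,n)\gtrsim\min\{1,\ m^{-1/2}+\varepsilon_1+\varepsilon_2\}.$$

We use a multiclass form of the "triangle inequality" of [16]. Say that class $j$ *leads by* $\varepsilon$ on a set if $\pi_j\phi_j\ge\pi_i\phi_i+\varepsilon\phi$ there, for all $i\ne j$.

**Lemma 1** (Conflicting models). *Let $\Omega_1,\Omega_2$ have standard Gaussian measure at least $\alpha$. Suppose that in $\theta$ one class leads by $\varepsilon$ on $\Omega_1\cup\Omega_2$, while in $\theta'$ different classes lead by $\varepsilon$ on $\Omega_1$ and on $\Omega_2$. Then every rule satisfies $\mathcal E^{\rm clu}_\theta(\mathsf C)+\mathcal E^{\rm clu}_{\theta'}(\mathsf C)\ge\alpha\varepsilon$.*

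To see this, relabel the two Bayes rules in any way. They still disagree throughout one of the two sets. At each point of that set $\mathsf C$ differs from one of them, at a cost of at least $\varepsilon\phi$. When the hypothesis holds with $\alpha\gtrsim1$ and leads $\gtrsim\varepsilon$, we say that the models *conflict at level* $\varepsilon$.

For the term $\varepsilon_1$, we hide a univariate mixture that matches $2k-1$ Gaussian moments in an unknown direction. Its two largest weights must be equal, since otherwise the Bayes rule is almost constant. Gauss–Hermite quadrature has this property only for even $k$. For odd $k$ we use unequal variances. For the term $\varepsilon_2$, we use covariances $I\pm\varepsilon A$.

### 3.2 Upper Bound

**Theorem 2** (Classification excess risk upper bound). *For all $p\ge1$ and $m,n\ge0$,*
$$\mathcal M^{\rm cla}(m,n)\lesssim\min\{1,\ m^{-1/2}+\varepsilon_1+\varepsilon_2\}.$$

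We first fit a mixture $\hat\theta$ to the unlabeled data. Its components may be far from the true ones, and we use it only to build a small parameter space. We then estimate each class within that space from the labeled data.

Call two models *$\delta$-close on* a class of functions $\mathcal F$ if
$$|\mathbb E_\theta f(X)-\mathbb E_{\hat\theta}f(X)|\le\delta\,\big(\mathrm{sd}_\theta f(X)+\mathrm{sd}_{\hat\theta}f(X)\big)\quad\text{for all }f\in\mathcal F.$$
A class *has $d$ parameters* if it equals $\{f_w:w\in\mathbb R^d\}$, where $f_w(x)$ is a polynomial of degree $O(1)$ in $(w,x)$. We use two classes:

- $\mathcal F_1$ consists of the polynomials of degree at most $2k$ in any three linear forms. It has $O(p)$ parameters.
- $\mathcal F_2$ consists of the products of two polynomials of degree at most two. It has $O(p^2)$ parameters.

The fit is a median-of-means construction in the style of [9].

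**Lemma 2** (Moment fitting). *Fix two such classes and a semialgebraic set $\Theta'\subseteq\Theta$. There is an estimator $\hat\theta\in\Theta'$, based on $n$ unlabeled samples, with the following property. If $\theta\in\Theta'$, there is a random integer $\tau\ge1$, with $\Pr[\tau>t]\le2e^{-t}$ for integers $t$, such that $\theta$ and $\hat\theta$ are $C\sqrt{(d+\tau)/n}$-close on each class whose parameter count $d$ satisfies $d+\tau\le cn$.*

The next result is the core of the upper bounds.

**Theorem 3** (Dimension reduction). *There is an integer $r_0=r_0(k)$ such that every $\hat\theta\in\Theta$ determines a subspace $V\subseteq\mathbb R^p$ of dimension $O(1)$, containing its means, with the following properties. Put*
$$\mathcal S=\mathrm{span}(\hat\Sigma_1,\dots,\hat\Sigma_k),\qquad\mathcal U=\mathcal S+\mathrm{Sym}(V).$$
*Let $\theta\in\Theta$ and $\varepsilon\le c$.*

*(a) If $\theta,\hat\theta$ are $\varepsilon^2$-close on $\mathcal F_2$, then each $\Sigma_j$ is a sum $D_j+L_j+E_j$ of symmetric matrices with $D_j\in\mathcal S$, $\operatorname{rank}L_j\le r_0$ and $\|E_j\|_F\lesssim\varepsilon$.*

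*(b) If they are also $\varepsilon^{2k}$-close on $\mathcal F_1$, then $\operatorname{dist}(\mu_j,V)\lesssim\varepsilon$ and $\operatorname{dist}_F(\Sigma_j,\mathcal U)\lesssim\varepsilon$ for all $j$.*

Thus $p^2/\varepsilon^4$ unlabeled samples reduce the number of unknowns from order $p^2$ to $O(p)$. A further $p/\varepsilon^{4k}$ reduce it to $O(1)$.

Both parts use the following lemma. Outside a subspace of bounded dimension, it lets us replace any direction by others that the given quadratic forms cannot distinguish from it.

**Lemma 3** (Substitution). *Given symmetric $p\times p$ matrices $\Sigma_1,\dots,\Sigma_K$ and an integer $r\ge1$, there is a subspace $V_0$, of dimension bounded in terms of $K$ and $r$, with the following property. For every unit $u\perp V_0$, every subspace $H$ of codimension at most $r$, and all matrices $G_1,\dots,G_r$, there are $y,z\in H$ such that $\|y\|^2+\|z\|^2\le2^K$ and*
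$$u^T\Sigma_iu=y^T\Sigma_iy-z^T\Sigma_iz\quad(i\le K),\qquad y^TG_sz=0\quad(s\le r).$$

In part (b) we apply this to the fitted covariances and take moments along $w=u+z+\mathrm iy$. They vanish under $\hat\theta$. Under $\theta$ they are the moments of a univariate mixture with real, possibly negative, variances. We control that mixture with the following known result.

**Proposition 1** (Zeros of Gaussian sums [14]). *A nontrivial linear combination of $N$ univariate Gaussian densities with distinct variances has at most $2N-2$ zeros.*

## 4 Bounds for Gaussian Clustering

### 4.1 Lower Bound

**Theorem 4** (Clustering excess risk lower bound). *Put $\varepsilon_0=\min\{m^{-1/2},n^{-1/14}\}$ if $k=2$, and $\varepsilon_0=m^{-1/2}$ if $k\ge3$. For all $p\ge1$ and $m,n\ge0$,*
$$\mathcal M^{\rm clu}(m,n)\gtrsim\min\{1,\ \varepsilon_0+\varepsilon_1+\varepsilon_2\}.$$

When $k\ge3$, mass can move between two indistinguishable classes. This changes their Bayes boundary with a third class and leaves the law of $X$ unchanged.

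When $k=2$, we find a balanced mixture, with means a distance of order $\varepsilon$ apart, at which the first five moments are stationary as the weights change. Changing the weights by $O(\varepsilon)$ then changes the density by only $O(\varepsilon^7)$. It moves the Bayes boundary by a constant.

### 4.2 Upper Bound

**Theorem 5** (Clustering two Gaussians without labels). *For $k=2$ and all $p,n\ge1$,*
$$\mathcal M^{\rm clu}(0,n)\lesssim n^{-1/14}+(p^2/n)^{1/4}.$$

We apply Theorem 3 and refit the mixture near the resulting subspace. If the fitted classes nearly coincide, we return a single cluster. If some direction distinguishes them, we return the fitted Bayes rule. Otherwise their covariance difference is spread over many directions, and we first re-estimate the weights with a polynomial of degree six.

**Corollary 1** (Minimax rates). *The lower bounds in Theorems 1 and 4 are attained, up to constants, for all $k,p,m,n$.*

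Only clustering with $k=2$ needs an argument. If any of $\varepsilon_0,\varepsilon_1,\varepsilon_2$ equals its labeled term, their sum is at least $m^{-1/2}$, and Theorem 2 applies. Otherwise Theorem 5 applies.

### 4.3 Comparison of Clustering and Parameter Estimation

Consider the two-class example behind Theorem 4, with separation $\rho$ and $\rho^{-12}\ll n\ll\rho^{-14}$. By [13], its weights, means and variances can be estimated with errors $o(1)$, $o(\rho)$ and $o(\rho^2)$. Yet every clustering rule has worst-case excess risk at least of order $\rho$. That is the order of the whole advantage of the Bayes rule over guessing. The reason is that the boundary depends on the ratio of the log-odds to $\rho$, so clustering needs the weights to accuracy $o(\rho)$.

## 5 Conclusion

We have found the minimax excess risk of classification and clustering for general Gaussian classes, for every combination of labeled and unlabeled samples.

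Three questions remain. Our rates are worst-case over the separation, and we do not give the faster rates available at a prescribed separation. Some constants come from compactness arguments, so their growth in $k$ and $B$ is not quantified. Finally, the fit in Lemma 2 is not known to be computationally efficient. The statistical query bounds of [10] suggest that efficient methods cannot attain the term $p/\varepsilon^{4k}$.

## References

[1] E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335, 2024.

[2] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, and S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. In *STOC*, 2022.

[3] Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146, 2026.

[4] T. Cai, J. Ma, and L. Zhang. CHIME: clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *Annals of Statistics*, 47, 2019.

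[5] T. Cai and L. Zhang. A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Annals of Statistics*, 49, 2021.

[6] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

[7] V. Castelli and T. Cover. The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Transactions on Information Theory*, 42, 1996.

[8] D. Davis, M. Díaz, and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.

[9] J. Depersin. Robust subgaussian estimation with VC-dimension. arXiv:2004.11734, 2020.

[10] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

[11] N. Doss, Y. Wu, P. Yang, and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51, 2023.

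[12] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[13] M. Hardt and E. Price. Tight bounds for learning a mixture of two Gaussians. In *STOC*, 2015.

[14] A. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. In *STOC*, 2010.

[15] M. Lelarge and L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792, 2019.

[16] T. Li, X. Yi, C. Caramanis, and P. Ravikumar. Minimax Gaussian classification & clustering. In *AISTATS*, 2017.

[17] H. Nguyen, D. Le, A. Rinaldo, and N. Ho. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005, 2026.

[18] J. Ratsaby and S. Venkatesh. Learning from a mixture of labeled and unlabeled examples with parametric side information. In *COLT*, 1995.

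[19] A. Ţifrea, G. Yüce, A. Sanyal, and F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. In *NeurIPS*, 2023.

[20] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

[21] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

# Detailed Proofs

We use two standard facts throughout. All $L^q$ norms ($1\le q\le C$) of a polynomial of bounded degree in Gaussian variables are comparable. For Gaussians whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$,
$$\mathrm{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(\mu',\Sigma')\big)\asymp\|\mu-\mu'\|^2+\|\Sigma-\Sigma'\|_F^2.\tag{1}$$
All parameter estimates and subspaces are selected by semialgebraic conditions, so they can be chosen measurably.

For weights $\pi_j$ and real numbers $a_j,b_j$, define $M_s$ by
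$$\sum_j\pi_j\exp(a_j\xi+b_j\xi^2/2)=\sum_{s\ge0}M_s\frac{\xi^s}{s!}.\tag{2}$$

## A Classification

### A.1 Lower Bound

Suppose that $N$ models conflict pairwise at level $\varepsilon$. By Lemma 1, a rule has clustering excess risk below $c\varepsilon$ under at most one of them, so it defines a test. By the inequalities of Le Cam and Fano [21], $\mathcal M^{\rm cla}\ge\mathcal M^{\rm clu}\gtrsim\varepsilon$ in either of these cases:

- $N=2$, and the KL divergence between the two laws of the data is at most $1/2$.
- $N\ge16$, and each law of the data has KL divergence at most $\frac14\log N$ from one reference law.

If the $a_j,b_j$ are bounded, Cauchy's estimate on $|\xi|=\sqrt s$ gives $|M_s|\le C^s\sqrt{s!}$. For small $\varepsilon$, the density of $\sum_j\pi_j\mathcal N(\varepsilon a_j,1+\varepsilon^2b_j)$ therefore has the Hermite expansion
$$\phi\sum_{s\ge0}\varepsilon^sM_s\frac{\mathrm{He}_s}{s!},\qquad\text{where }\int \mathrm{He}_s\mathrm{He}_t\,\phi=s!\,\mathbf 1(s=t).\tag{3}$$

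**Lemma 4** (Moment matching with tied weights). *For every $k\ge2$ there are positive weights and real $a_j,b_j$ such that $M_1=\dots=M_{2k-1}=0$, $a_1=-a_2>0$, and $\pi_1=\pi_2>\pi_j$ for $j\ge3$.*

*Proof.* The moment condition holds if $\sum_j\pi_j\mathcal N(a_j,1+b_j)$ matches $\mathcal N(0,1)$ through order $2k-1$, with zero variances allowed.

The $l$-point Gauss–Hermite rule is symmetric and exact through degree $2l-1$. It underestimates the moment of order $2l$ by $l!$. Its weight at a node $x$ is $l!/\mathrm{He}_l'(x)^2$. These weights decrease strictly with $|x|$, because $(\mathrm{He}_l')^2+l\,\mathrm{He}_l^2$ has derivative $2x(\mathrm{He}_l')^2$. For even $k$, take this rule with $l=k$ and all $b_j=-1$.

For odd $k$, put $l=k-1$ and consider the signed measure
$$\Lambda=\mathcal N(0,1)-tv^{-l}\mathcal N(0,v),\qquad t\in[0,l!].$$
As $v\to\infty$, its moments through order $2l-1$ converge to those of $\mathcal N(0,1)$, uniformly in $t$. For large $v$, it therefore has a symmetric $l$-point Gauss rule that is continuous in $t$ and close to the Gauss–Hermite rule.

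The error of this rule at degree $2l$ converges uniformly to $l!-t(2l-1)!!$, which changes sign on $[0,l!]$. Fix a large $v$ and a $t>0$ at which the error vanishes. By symmetry, the rule is then exact through degree $2l+1=2k-1$. Use its $l$ nodes with $b_j=-1$, and add $(a_k,b_k)=(0,v-1)$ with weight $tv^{-l}$. Since $l$ is even, the two central nodes carry the largest weights. ∎

*Proof of Theorem 1 (Classification excess risk lower bound).* It suffices to treat the three terms separately. Each time, $\varepsilon$ is a small constant times the minimum of $1$ and that term. For bounded $p$ we have $\varepsilon_1+\varepsilon_2\lesssim m^{-1/2}$, so we may take $p$ large for those two terms. In both, the reference law has $X\sim\mathcal N(0,I)$ independent of $Y$.

*The term $\varepsilon_1$.* Take the numbers of Lemma 4. For a unit vector $u$, set
$$\mu_j=\varepsilon a_ju,\qquad\Sigma_j=I+\varepsilon^2b_juu^T.$$
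This model lies in $\Theta$ if $B_0(k)$ is large enough. By (1) and (3), the data have divergence $O(m\varepsilon^2+n\varepsilon^{4k})$ from the reference law.

On $|u^Tx|\le2$ we have $\phi_j/\phi=1+\varepsilon a_ju^Tx+O(\varepsilon^2)$. So class 1 leads by $c\varepsilon$ where $u^Tx\in[1,2]$, and class 2 does where $u^Tx\in[-2,-1]$.

Choose $e^{cp}$ unit vectors with pairwise inner products at most $1/2$ in absolute value. Any two of them give conflicting models, by the sets
$$\{u^Tx\in[1,2],\ u'^Tx\in[1,2]\},\qquad\{u^Tx\in[1,2],\ u'^Tx\in[-2,-1]\}.$$
Our choice of $\varepsilon$ makes $m\varepsilon^2+n\varepsilon^{4k}$ a small multiple of $p$, as required.

*The term $\varepsilon_2$.* Give classes 1 and 2 weight $2/(k+2)$, and the others weight $1/(k+2)$. All means are zero. For symmetric $A$ with $\|A\|_F=1$, put $\Sigma_1=I+\varepsilon A$, $\Sigma_2=I-\varepsilon A$, and $\Sigma_j=I$ for $j\ge3$.

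Let $h=x^TAx-\operatorname{tr}A$. Projecting onto $1$ and $h$ in $L^2(\phi)$ gives
$$\phi_{1,2}/\phi=1\pm\varepsilon h/2+R_\pm,\qquad\int R_\pm^2\phi=\det(I-\varepsilon^2A^2)^{-1/2}-1-\varepsilon^2/2=O(\varepsilon^4).$$
The data therefore have divergence $O(m\varepsilon^2+n\varepsilon^4)$ from the reference law.

Under $\phi$, the Carbery–Wright inequality [6] gives $\Pr[|h|\le t]\lesssim\sqrt t$. Hence $\mathbb E|hh'|\ge c_1$ for any two such matrices $A,A'$. Choose $e^{cp^2}$ of them with pairwise $|\mathbb E hh'|=2|\operatorname{tr}AA'|\le c_1/2$. The positive and negative parts of $hh'$ then have mean at least $c_1/4$. By Cauchy–Schwarz, both signs have probability $\gtrsim1$.

Discard the points where $|h|$ or $|h'|$ is below a small constant $c_2$, or where one of the four remainders exceeds $c_2\varepsilon/8$ in absolute value. There remain two sets of measure $\gtrsim1$, on each of which $h$ and $h'$ have constant signs, with $hh'>0$ on one and $hh'<0$ on the other. Exactly one of $h,h'$ changes sign between the two sets. In each model that sign decides whether class 1 or class 2 leads by $c\varepsilon$. The models therefore conflict, and Fano's inequality applies.

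*The term $m^{-1/2}$.* For $k=2$, take two identical Gaussians with weights $(\frac12+\varepsilon,\frac12-\varepsilon)$ or $(\frac12-\varepsilon,\frac12+\varepsilon)$. The two classification excess risks of any rule sum to $2\varepsilon$, and the divergence is $O(m\varepsilon^2)$.

For $k\ge3$, let class 1 be $\mathcal N(\varepsilon e_1,I)$ and all other classes $\mathcal N(0,I)$. Use the weights from the term $\varepsilon_2$. Class 1 leads by $c\varepsilon$ on $x_1\in[1,2]$, and class 2 does on $x_1\in[-2,-1]$. Now move mass $3\varepsilon\pi_1$ from class 3 to class 2. Class 2 then leads by $c\varepsilon$ on both sets. The two models conflict and have the same law of $X$, so the divergence is $O(m\varepsilon^2)$. ∎

### A.2 Upper Bound

*Proof of Lemma 2 (Moment fitting).* Consider a class with $d$ parameters and an integer $t\ge1$. Put $J=C(d+t)$ for a large integer $C$. If $J\le n$, form $J$ disjoint blocks of size $N=\lfloor n/J\rfloor$. A model $\theta'$ *passes at level $t$* if, for every $f$ in the class, more than half of the block means lie within $4N^{-1/2}\mathrm{sd}_{\theta'}f$ of $\mathbb E_{\theta'}f$. If $J>n$, every model passes.

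For the true model and a fixed $f$, a block fails with probability at most $1/16$. The sets of blocks of the form $\{|\text{mean of }f_w-a|>b\}$ are defined by two polynomial inequalities of bounded degree in $d+2$ parameters. They have VC dimension $O(d)$, whatever the block size [12]. So the failure fractions deviate uniformly from their means by $O(\sqrt{d/J})$ in expectation. By the bounded differences inequality, $\theta$ passes at level $t$ with probability at least $1-e^{-t}/2$.

Let $\tau(\theta')$ be the least $t$ such that $\theta'$ passes at all levels $\ge t$ for both classes. Let $\hat\theta$ minimize this over $\Theta'$, and put $\tau=\tau(\theta)$. A union bound gives the tail of $\tau$. Both models pass at level $\tau$, so for each $f$ some block is good for both. The triangle inequality finishes the proof. ∎

*Proof of Lemma 3 (Substitution).* Write $q(v)=(v^T\Sigma_iv)_{i\le K}\in\mathbb R^K$. Call $v,v'$ *unlinked* if $v^Tv'=0$ and $v^T\Sigma_iv'=0$ for all $i$. Both $q$ and the squared norm are additive over unlinked vectors. Put $L=(2r+1)(r+1)$. If $p\le LK(K+1)$, take $V_0=\mathbb R^p$.

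Otherwise run $L$ rounds, choosing $K$ unit vectors $v_1,\dots,v_K$ in each. The candidates for $v_a$ are the unit vectors unlinked from everything chosen so far, in all rounds. Choose the candidate that maximizes the distance $d_a$ from $q(v_a)$ to the span of this round's $q(v_1),\dots,q(v_{a-1})$. Let $V_0$ be spanned by all chosen vectors and their images under the $\Sigma_i$.

A unit $u\perp V_0$ was a candidate at every step. Fix a round. The $d_a$ are nonincreasing. If all are positive, the $q(v_a)$ span $\mathbb R^K$. If one vanishes, $q(u)$ lies in the span of the earlier $q(v_a)$. Either way $q(u)=\sum_ac_aq(v_a)$, summed over the indices with $d_a>0$.

Let $e_a$ be the corresponding Gram–Schmidt basis. Then $\langle q(v_b),e_a\rangle$ equals $0$ for $b<a$ and $d_a$ for $b=a$. By maximality, $|\langle q(u),e_a\rangle|\le d_a$ and $|\langle q(v_b),e_a\rangle|\le d_a$ for $b>a$. Hence $|c_a|\le1+\sum_{b>a}|c_b|$, and so $\sum_a|c_a|\le2^K$. In round $l$, put
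$$y_l=\sum_{c_a>0}\sqrt{c_a}\,v_a,\qquad z_l=\sum_{c_a<0}\sqrt{-c_a}\,v_a.$$
Then $q(y_l)-q(z_l)=q(u)$ and $\|y_l\|^2+\|z_l\|^2\le2^K$. Both properties pass to $(\sum_l\alpha_ly_l,\ \sum_l\pm\alpha_lz_l)$, for any unit vector $\alpha$ and any signs.

Divide the rounds into $r+1$ groups of size $2r+1$. Requiring $\sum\alpha_ly_l$ and $\sum\alpha_lz_l$ to lie in $H$ imposes at most $2r$ linear conditions on $\alpha$. So each group $g$ yields a pair $y^{(g)},z^{(g)}\in H$ with both properties. Finally, the map
$$\beta\mapsto\Big(\big(\textstyle\sum_g\beta_gy^{(g)}\big)^TG_s\big(\sum_g|\beta_g|z^{(g)}\big)\Big)_{s\le r}$$
from the sphere $S^r$ to $\mathbb R^r$ is continuous and odd. By the Borsuk–Ulam theorem it has a zero, which gives $y$ and $z$. ∎

**Lemma 5** (Vanishing moments).

*(a) Let $f$ be continuous, with $\int|x^sf(x)|dx<\infty$ for all $s\ge0$. Suppose it is a pointwise limit of linear combinations of $N$ univariate Gaussian densities. If $\int x^sf=0$ for $0\le s\le2N-2$, then $f=0$.*

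*(b) For $k$ weights $\pi_j\ge1/B$ and any real $a_j,b_j$,*
$$\max_j\big(|a_j|+|b_j|^{1/2}\big)\lesssim\max_{1\le s\le2k}|M_s|^{1/s}.$$

The order $2k$ in (b) is that of the Ho–Nguyen polynomial system, whose determination [3, 17] attribute to Zhang and Zhang. We include the short argument.

*Proof.* (a) Strict sign changes survive small perturbations. By Proposition 1, $f$ therefore has at most $2N-2$ of them. Some nonzero polynomial $Q$ of degree at most $2N-2$ then satisfies $Qf\ge0$. Since $\int Qf=0$, we get $f=0$.

(b) Both sides are continuous, and homogeneous under $(a,b)\mapsto(ta,t^2b)$. By compactness, it suffices to show that $M_1=\dots=M_{2k}=0$ forces $a=b=0$. For large $v$, the mixture $\sum_j\pi_j\mathcal N(a_j,v+b_j)$ then matches $\mathcal N(0,v)$ through order $2k$. By (a) with $N=k+1$, they are equal. Distinct Gaussian densities are linearly independent, so $a=b=0$. ∎

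*Proof of Theorem 3(a).* Put $\delta=\varepsilon^2$. List the $2k$ components of both models as $(\mu_a,\Sigma_a)$. Give them signed weights $\nu_a$, equal to $\pi_j$ for $\theta$ and to $-\hat\pi_j$ for $\hat\theta$. Apply Lemma 3 to these covariances with $r=4k$, and add all the means to the resulting subspace. Call the result $W$, and put $P=I-P_W$.

*Step 1: rank-one tests.* We claim that for unit $u,v\perp W$,
$$\Big|\sum_a\nu_a(u^T\Sigma_au)(v^T\Sigma_av)\Big|\lesssim\delta.\tag{4}$$
Put $D=\sum_a\nu_a(u^T\Sigma_au)\Sigma_a$. Let $H$ be the orthogonal complement of all $\mu_a$ and $\Sigma_au$. For $y\in H$, the variables $u^TX$ and $y^TX$ are centered and independent in every component. Closeness for $(u^Tx)^2(y^Tx)^2$ thus gives $|y^TDy|\lesssim\delta\|y\|^2$. Lemma 3 writes $v^TDv=y^TDy-z^TDz$ with bounded $y,z\in H$, which proves (4).

*Step 2: tests of small operator norm.* Consider the space of functions $g=x^TAx+\text{const}$, with $A=PAP$ symmetric. Write $g(a)$ for the mean of $g$ in component $a$. For $\eta\in(0,1)$, to be fixed below, define a Euclidean norm and a symmetric bilinear form by
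$$\|g\|_\eta^2=\|A\|_F^2+\eta^2\sum_ag(a)^2,\qquad T(g,g')=\sum_a\nu_a\,g(a)g'(a).$$
Let $t$ be the operator norm of $T$ with respect to $\|\cdot\|_\eta$. Until $\eta$ is fixed, implied constants do not depend on it.

In every component, the $L^4$ norm of $g$ is $O(\|g\|_\eta/\eta)$. Closeness for $gg'$ therefore gives
$$\Big|T(g,g')+2\sum_a\nu_a\operatorname{tr}(A\Sigma_aA'\Sigma_a)\Big|\lesssim\eta^{-2}\delta\,\|g\|_\eta\|g'\|_\eta.\tag{5}$$

We bound the sum in (5) in terms of $t$. By the spectral theorem,
$$T(g,g')=\sum_{s\le2k}\lambda_s\langle g_s,g\rangle_\eta\langle g_s,g'\rangle_\eta,\qquad|\lambda_s|\le t,\quad\|g_s\|_\eta=1.$$
Let $A_s$ be the matrix of $g_s$. If $g$ has no constant term, then $\langle g_s,g\rangle_\eta=\operatorname{tr}(AN_s)$, where
$$N_s=A_s+\eta^2\sum_ag_s(a)P\Sigma_aP.$$
Hence $\sum_a\nu_a(P\Sigma_aP)^{\otimes2}=\sum_s\lambda_sN_s^{\otimes2}$, and the sum in (5) equals $\sum_s\lambda_s\operatorname{tr}(AN_sA'N_s)$.

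Since $\|A_s\|_F\le1$ and $\eta|g_s(a)|\le1$, we have $\|AN_s\|_F\le\|A\|+C\eta\|A\|_F$, and likewise for $A'$. Consequently,
$$|T(g,g')|\lesssim\eta^{-2}\delta+\eta t\qquad\text{if }\|A\|\le\eta\text{ and }\|g\|_\eta,\|g'\|_\eta\lesssim1.\tag{6}$$

*Step 3: general tests.* Choose $g$ with $\|g\|_\eta=1$ and $|T(g,g)|=t$. Let $g^\sharp=x^TA^\sharp x$, where $A^\sharp$ keeps the eigenvalues of $A$ that exceed $\eta$ in absolute value. Their absolute values sum to at most $1/\eta$. So $\|g^\sharp\|_\eta\lesssim1$, and (4) gives $|T(g^\sharp,g^\sharp)|\lesssim\eta^{-2}\delta$. Now
$$T(g,g)=T(g-g^\sharp,\,g+g^\sharp)+T(g^\sharp,g^\sharp),$$
so (6) yields $t\lesssim\eta^{-2}\delta+\eta t$. Fixing a small constant $\eta$ gives $t\lesssim\delta$.

*Step 4: conclusion.* Let $A=PAP$ have unit Frobenius norm and be orthogonal to every $P\hat\Sigma_iP$. For $g=x^TAx$, the bound on $t$ reads
$$\sum_j\pi_j(\operatorname{tr}A\Sigma_j)^2\lesssim\delta\Big(1+\sum_j(\operatorname{tr}A\Sigma_j)^2\Big).$$
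For small $\delta$, this forces $|\operatorname{tr}A\Sigma_j|\lesssim\varepsilon$. Thus $E_j=P(\Sigma_j-D_j)P$ has Frobenius norm $O(\varepsilon)$ for some $D_j\in\mathcal S$. The remainder $L_j=\Sigma_j-D_j-E_j$ has rank at most $2\dim W$, which is bounded by some $r_0(k)$. ∎

*Proof of Theorem 3(b).* Apply Lemma 3 to $\hat\Sigma_1,\dots,\hat\Sigma_k$ with $r=6k+kr_0$. Define
$$V_1=V_0+\mathrm{span}(\hat\mu_1,\dots,\hat\mu_k),\qquad V=V_1+\sum_i\hat\Sigma_iV_1.$$
These subspaces depend only on $\hat\theta$. By construction,
$$Du\perp V_1\qquad\text{for all }D\in\mathcal S\text{ and }u\perp V.\tag{7}$$

Take unit vectors $u\perp V_1$ and $v\in\mathbb R^p$. Let $H$ consist of the vectors that lie in every $\ker L_j$ and are orthogonal to $\mu_a$, $\Sigma_au$ and $\Sigma_av$ for all $2k$ components. Its codimension is at most $r$. Obtain $y,z\in H$ from Lemma 3, with the $2k$ covariances as the matrices $G_s$. Put $w=u+z+\mathrm iy$. In every component,
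$$w^T\mu_a=u^T\mu_a,\qquad w^T\Sigma_aw=u^T\Sigma_au+z^T\Sigma_az-y^T\Sigma_ay.$$
Both numbers are real, and both vanish for the components of $\hat\theta$. For class $j$ of $\theta$, they equal
$$a_j=u^T\mu_j,\qquad b_j=u^TL_ju+O(\varepsilon),$$
because $D_j$ contributes zero and $L_jy=L_jz=0$.

The Gaussian moment generating function now gives, for $s\ge1$,
$$\mathbb E_{\hat\theta}(w^TX)^s=0,\qquad\mathbb E_\theta(w^TX)^s=M_s,$$
with $M_s$ as in (2). For $s\le2k$, the real and imaginary parts of $(w^Tx)^s$ lie in $\mathcal F_1$ and have bounded variance. So $|M_s|\lesssim\varepsilon^{2k}$, and Lemma 5(b) gives $|a_j|\lesssim\varepsilon$ and $|b_j|\lesssim\varepsilon^2$. This proves the claim about the means. It also gives
$$|u^TL_ju|\lesssim\varepsilon\qquad\text{for all unit }u\perp V_1.\tag{8}$$

Next take $u\perp V$ and $v\in V_1$. By (7), the number $v^T\Sigma_aw=v^T\Sigma_au$ vanishes for the components of $\hat\theta$. For class $j$ of $\theta$ it equals $c_j=v^TL_ju+O(\varepsilon)$. Closeness for the real part of $(w^Tx)^2(v^Tx)^2$ gives
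$$\Big|\sum_j\pi_j\Big[(a_j^2+b_j)\,\mathbb E[(v^TX)^2\mid Y=j]+4a_jc_j\,v^T\mu_j+2c_j^2\Big]\Big|\lesssim\varepsilon^{2k}.$$
Hence $\max_jc_j^2\lesssim\varepsilon^2+\varepsilon\max_j|c_j|$, and so $|c_j|\lesssim\varepsilon$.

Together with (8), this shows that $\|L_ju\|\lesssim\varepsilon$ for all unit $u\perp V$. Thus $L_j-P_VL_jP_V$ has operator norm $O(\varepsilon)$. Its rank is at most $2r_0$, so its Frobenius norm is also $O(\varepsilon)$. Since $D_j+P_VL_jP_V\in\mathcal U$, the proof is complete. ∎

*Proof of Theorem 2 (Classification excess risk upper bound).* Let $\varepsilon=m^{-1/2}+\varepsilon_1+\varepsilon_2$, which we may assume is small. The Bayes rule of an estimated model $\check\theta$ has excess risk at most $\sum_j\int|\pi_j\phi_j-\check\pi_j\check\phi_j|$. Project each covariance estimate onto the convex set $\{B^{-1}I\preceq\Sigma\preceq BI\}$, which does not increase its Frobenius error. By (1) and Pinsker's inequality, it then suffices to estimate each $\pi_j$, $\mu_j$ and $\Sigma_j$ with expected Euclidean or Frobenius error $O(\varepsilon)$.

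We estimate $\pi_j$ by the class frequency. Except with probability $O(1/m)$, every class has at least $m/(2B)$ labeled points. Condition on such labels. Let $\bar x_j$ and $S_j$ be the sample mean and unbiased sample covariance of class $j$, and put $Z=S_j-\Sigma_j$. For each fixed $A$ we have $\mathbb E\langle Z,A\rangle^2\lesssim\|A\|_F^2/m$. If $m\ge p$, we also have $\mathbb E\|Z\|\lesssim\sqrt{p/m}$.

*Case 1: $m\ge p^2/\varepsilon^2$.* The estimates $\bar x_j$ and $S_j$ suffice.

Otherwise $n\ge p^2/\varepsilon^4$. Fit $\hat\theta$ by Lemma 2 with $\mathcal F_1$ and $\mathcal F_2$, and put $\varepsilon'=C\sqrt\tau\,\varepsilon$. Since $\mathbb E\varepsilon'\lesssim\varepsilon$, it suffices to bound the risk by $O(\varepsilon')$ given the unlabeled data. This is trivial if $\varepsilon'>c$. If $\varepsilon'\le c$, Theorem 3(a) applies at accuracy $\varepsilon'$. By the definition of $\varepsilon_1$, one of the next two cases holds.

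*Case 2: $n\ge p/\varepsilon^{4k}$.* Theorem 3(b) also applies. Project $\bar x_j$ onto $V$ and $S_j$ onto $\mathcal U$. Both spaces have bounded dimension, so the expected error is $O(\varepsilon'+m^{-1/2})$.

*Case 3: $m\ge p/\varepsilon^2$.* Estimate $\mu_j$ by $\bar x_j$. Let $\check\Sigma_j$ minimize $\|S_j-\cdot\|_F^2$, to within $\varepsilon^2$, over sums of an element of $\mathcal S$ and a symmetric matrix of rank at most $r_0$. Put $G=\check\Sigma_j-D_j-L_j$. Comparison with $D_j+L_j$ gives
$$\|G\|_F^2\le2\langle Z+E_j,G\rangle+\varepsilon^2.\tag{9}$$

If $G\ne0$, write $G/\|G\|_F=D+L$ with $D\in\mathcal S$ and $\operatorname{rank}L\le2r_0$. On $\ker L$ we have $|y^TDy|\le\|y\|^2$. Lemma 3 gives $|u^TDu|\lesssim1$ for unit $u\perp V_1$. By (7), $\|Du\|\lesssim1$ for unit $u\perp V$, and hence $\|Lu\|\lesssim1$ for these $u$.

So $L-P_VLP_V$ has bounded rank and bounded norm. The rest of $D+L$ lies in $\mathcal U$ and has bounded Frobenius norm. Therefore
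$$\langle Z,G\rangle\lesssim\|G\|_F\big(\|Z\|+\|P_{\mathcal U}Z\|_F\big),$$
and (9) gives $\mathbb E\|G\|_F\lesssim\varepsilon'+\sqrt{p/m}\lesssim\varepsilon'$. ∎

## B Clustering

### B.1 Lower Bound

*Proof of Theorem 4 (Clustering excess risk lower bound).* Section A.1 used conflicting models for $\varepsilon_1$ and $\varepsilon_2$ when $p$ is large, and for $m^{-1/2}$ when $k\ge3$. Those bounds therefore hold for clustering. For bounded $p$ we have $\varepsilon_1+\varepsilon_2\lesssim\varepsilon_0$. It remains to obtain $\varepsilon_0$ for $k=2$. We work on the line and append independent standard Gaussian coordinates.

Take weights $(1\pm\beta)/2$, and put
$$a_{1,2}=\bar a\pm a,\qquad b_{1,2}=\bar b\pm2q.$$
With $u=a\xi+q\xi^2$, the logarithm of (2) is
$$\bar a\xi+\bar b\xi^2/2+\log\cosh u+\beta\tanh u+O(\beta^2).$$
Up to $O(\beta^2)$, its coefficients of $\xi^3,\xi^4,\xi^5$ are
$$K_3=aq-\frac{\beta a^3}3,\qquad K_4=\frac{q^2}2-\frac{a^4}{12}-\beta a^2q,\qquad K_5=-\frac{a^3q}3+\beta\Big(\frac{2a^5}{15}-aq^2\Big).$$
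At $a=1$ and $\beta=0$, their Jacobian in $(a,q,\beta)$ has determinant
$$\det\begin{pmatrix}q&1&-\frac13\\-\frac13&q&-q\\-q&-\frac13&\frac2{15}-q^2\end{pmatrix}=-q^4+\frac2{15}q^2+\frac1{135}.$$

Let $q_0$ be the positive root. The upper left minor is $q_0^2+\frac13>0$. So there is an analytic curve $(a(\beta),q(\beta))$ through $(1,q_0)$ along which $K_3$ and $K_4$ are constant. Since the determinant vanishes, the third row is a combination of the first two. Hence $K_5(\beta)-K_5(0)=O(\beta^2)$ along the curve.

Choose $\bar a(\beta)$ and $\bar b(\beta)$ to keep the coefficients of $\xi$ and $\xi^2$ constant, with $\bar a(0)=0$ and $\bar b(0)=2q_0+2$. Then $M_s(\beta)-M_s(0)$ vanishes for $s\le4$ and is $O(\beta^2)$ for $s=5$. By Cauchy's estimate, it is at most $C^s\sqrt{s!}\,|\beta|$ in absolute value for every $s$.

Let $f_\beta$ be the density of $\sum_j\pi_j\mathcal N(\varepsilon a_j,1+\varepsilon^2b_j)$. For $b_j>0$,
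$$\min_x\frac{\phi_j(x)}{\phi(x)}=(1+\varepsilon^2b_j)^{-1/2}e^{-a_j^2/(2b_j)},$$
so $f_0\gtrsim\phi$. Taking $\beta=3\varepsilon$ in (3) gives
$$\chi^2(f_\beta\,\|\,f_0)\lesssim\sum_s\frac{\varepsilon^{2s}\big(M_s(\beta)-M_s(0)\big)^2}{s!}\lesssim\varepsilon^{10}\beta^4+\varepsilon^{12}\beta^2\lesssim\varepsilon^{14}.$$
The two laws of the data thus have divergence $O(m\varepsilon^2+n\varepsilon^{14})$.

On $|x|\le2$, both models satisfy
$$\pi_1\phi_1-\pi_2\phi_2=\big(\beta+\varepsilon x+O(\varepsilon^2)\big)\phi.$$
For $\beta=0$, different classes lead by $c\varepsilon$ on $[1,2]$ and $[-2,-1]$. For $\beta=3\varepsilon$, class 1 leads on both. The models conflict, and we may take $\varepsilon=c\min\{1,m^{-1/2},n^{-1/14}\}$. ∎

### B.2 Upper Bound

We need an inverse inequality in bounded dimension. Versions appear in [13, 17], and we prove the form that we use. Write $\Delta=\mu_1-\mu_2$ and $D=\Sigma_1-\Sigma_2$.

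**Lemma 6** (Six moments). *Let $\theta,\tilde\theta\in\Theta$ be two-class models in dimension $O(1)$ whose moments of $X$ through order six differ by at most $\delta$. Suppose that*
$$\omega=\max\{\|\Delta\|,\|\tilde\Delta\|,\|D\|^{1/2},\|\tilde D\|^{1/2}\}>0.$$
*Then, after possibly swapping the labels of $\theta$,*
$$|\pi_1-\tilde\pi_1|+\|\Delta-\tilde\Delta\|/\omega+\|D-\tilde D\|/\omega^2\lesssim\delta/\omega^6.$$

*Proof.* The cumulants of orders three to six form a polynomial map $K(\pi_1,\Delta,D)$, and they differ by $O(\delta)$ between the models. Replacing $(\Delta,D)$ by $(\Delta/\omega,D/\omega^2)$ multiplies the cumulant of order $s$ by $\omega^{-s}$. Since $\omega\lesssim1$, it suffices to show that, when $\omega=1$, the distance between the triples modulo the swap is $O(\|K-\tilde K\|)$.

Suppose not, and take a convergent sequence of counterexamples. The two limits have the same $K$, and one of them has $(\Delta,D)\neq0$. Realize both as mixtures with mean zero and covariance $vI$, for a large $v$. Their moments agree through order six. By Lemma 5(a) with $N=4$, all their univariate marginals agree. So the mixtures are equal, and the limits coincide after a swap.

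A subsequence of the normalized differences then converges to a unit vector in the kernel of the derivative of $K$ at the common limit. Move in that direction, keeping the overall mean and covariance fixed. The derivative of each univariate marginal density is a limit of combinations of four Gaussians, and its moments through order six vanish. By Lemma 5(a), it is zero.

Hence the derivative of the characteristic function is zero:
$$\sum_{j=1,2}\Big(\dot\pi_j+\pi_j\big(\mathrm i\,\xi^T\dot\mu_j-\tfrac12\xi^T\dot\Sigma_j\xi\big)\Big)e^{\mathrm i\xi^T\mu_j-\xi^T\Sigma_j\xi/2}=0.$$
The ratio of the two exponentials is not a rational function, so both polynomial factors vanish. The direction is therefore zero, a contradiction. ∎

*Proof of Theorem 5 (Clustering two Gaussians without labels).* Let $\varepsilon=n^{-1/14}+(p^2/n)^{1/4}$, which we may assume is small. Then $n\ge\varepsilon^{-14}$ and $n\ge p^2/\varepsilon^4$. Taking the geometric mean gives $n\ge p/\varepsilon^8$. Split the sample into three parts of nearly equal size. We may discard events of probability $O(\varepsilon)$, and we may swap the true labels.

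*Notation.* For a pair $(v,S)$ of a vector and a symmetric matrix, put
$$|(v,S)|=(\|v\|^2+\|S\|_F^2)^{1/2},\qquad|(v,S)|_*=\|v\|+\|S\|.$$
Describe class $j$ by $\vartheta_j=(\mu_j,\Sigma_j+\mu_j\mu_j^T)$, and describe the model by
$$\Gamma=\pi_1\vartheta_1+\pi_2\vartheta_2,\qquad F=\sqrt{\pi_1\pi_2}\,(\vartheta_1-\vartheta_2),\qquad\gamma=\frac{\pi_2-\pi_1}{\sqrt{\pi_1\pi_2}}.$$
Then $\vartheta_j=\Gamma+s_jF$, where $s_1=\sqrt{\pi_2/\pi_1}$ and $s_2=-1/s_1$. The sums $\sum_j\pi_js_j^l$ equal $0,1,\gamma$ for $l=1,2,3$. We identify a pair $g=(v,A)$ with the function $v^Tx+x^TAx$, whose mean in class $j$ is $\langle g,\vartheta_j\rangle$.

*Step 1: two fits.* On the first part, apply Lemma 2 with $\mathcal F_1,\mathcal F_2$, and then Theorem 3. Outside an event of probability $O(\varepsilon)$, we have $\tau\lesssim\log(1/\varepsilon)$, and so $\theta$ lies in
$$\Theta'=\{\theta'\in\Theta:\ \operatorname{dist}(\mu'_j,V)+\operatorname{dist}_F(\Sigma_j',\mathcal U)\le C\varepsilon\ \text{ for }j=1,2\}.$$
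For every model in $\Theta'$, the pair $F$ is within $O(\varepsilon)$ of $\mathcal G=V\oplus\mathcal U$.

Take a $\frac14$-net of the unit sphere of $\mathcal U$ in operator norm. For each net point, add to $V$ an eigenvector with eigenvalue $\pm1$. The resulting subspace $V'$ has bounded dimension. Restricting a pair in $\mathcal G$ to $V'$ reduces $|\cdot|_*$ by at most a factor of two.

Let $\mathcal F_0$ be spanned by the polynomials of degree at most six in $P_{V'}x$ and the polynomials of degree at most two in the functions of $\mathcal G$. It has bounded dimension. On the second part, fit $\tilde\theta\in\Theta'$ by Lemma 2 with $\mathcal F_0$ and $\mathcal F_2$.

From now on $\tau$ refers to this second fit. We may again assume $\tau\lesssim\log(1/\varepsilon)$. The models $\theta,\tilde\theta$ are $O(\varepsilon^2)$-close on $\mathcal F_2$ and $\delta$-close on $\mathcal F_0$, where $\delta=C\sqrt{\tau/n}$. Put
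$$e=\sqrt\tau\,\varepsilon,\qquad\rho=\max\{|F|,|\tilde F|\},\qquad\rho_*=|\tilde F|_*.$$
Then $e$ is small, $\rho_*\lesssim1$ and $\rho\lesssim\sqrt p$. Consequently $\delta\lesssim e\varepsilon^6$ and $\delta(1+\rho)\lesssim\varepsilon^2$. Since $\mathbb Ee\lesssim\varepsilon$, it suffices to obtain excess risk $O(e)$.

A unit $g\in\mathcal G$ has standard deviation $O(1+\rho)$ in both models, and a unit $g\perp\mathcal G$ has standard deviation $O(1)$. Using $\mathcal F_0$ for the former and $\mathcal F_2$ for the latter gives
$$|\Gamma-\tilde\Gamma|\lesssim\varepsilon^2.\tag{10}$$

*Step 2: the weak norm.* Consider the marginals on $V'$, with $\omega$ as in Lemma 6. If $\bar\mu$ is the overall mean, then
$$F=\sqrt{\pi_1\pi_2}\,\big(\Delta,\ D+\Delta\bar\mu^T+\bar\mu\Delta^T+(\pi_2-\pi_1)\Delta\Delta^T\big).$$
So on $V'$ the norm of $F$ is comparable to $\|\Delta\|+\|D\|$.

If $\omega<\varepsilon$, both $F$ and $\tilde F$ are $O(\varepsilon)$ on $V'$. If $\omega\ge\varepsilon$, Lemma 6 gives $|\pi_1-\tilde\pi_1|\lesssim e$ and $\|\Delta-\tilde\Delta\|+\|D-\tilde D\|\lesssim\varepsilon$ on $V'$. By the choice of $V'$, in both cases
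$$|F-\tilde F|_*+\rho_*|\pi_1-\tilde\pi_1|\lesssim\varepsilon+e\rho_*.\tag{11}$$
Moreover, if $\rho_*\ge C_0\varepsilon$ for a large constant $C_0$, then $\omega\ge\varepsilon$, and so $|\pi_1-\tilde\pi_1|\lesssim e$.

*Step 3: the Euclidean norm.* For a unit $g=(v,A)\in\mathcal G$,
$$\operatorname{Var}_\theta g=\langle g,F\rangle^2+\sum_j\pi_j\Psi(\Gamma+s_jF),$$
where
$$\Psi(\vartheta)=2\operatorname{tr}(A\Sigma A\Sigma)+(v+2A\mu)^T\Sigma(v+2A\mu)$$
is the variance of $g$ under the Gaussian with parameter $\vartheta$. This is a polynomial of degree at most four in $\vartheta$. Its derivatives with respect to $|\cdot|_*$ are $O(1)$ on $|\cdot|_*$-bounded sets, because $|\operatorname{tr}(ASAS')|\le\|S\|\|S'\|$.

Expand $\sum_j\pi_j\Psi(\Gamma+s_jF)$ in powers of $F$. The linear term vanishes. By (10) and (11), this sum differs between the two models by $O((\rho_*+\varepsilon)(\varepsilon+e\rho_*))$. Closeness on $\mathcal F_0$ shows that the variances of $g$ differ by $O(\delta(1+\rho)^2)$. Hence
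$$\big|\langle g,F\rangle^2-\langle g,\tilde F\rangle^2\big|\lesssim\varepsilon^2(1+\rho)+(\rho_*+\varepsilon)(\varepsilon+e\rho_*).$$

For any vectors $x,y$, the operator norm of $xx^T-yy^T$ is at least $\frac12\|x-y\|\|x+y\|$. Apply this to the projections of $F$ and $\tilde F$ onto $\mathcal G$. Unless $\rho\lesssim\varepsilon$, the larger of the two factors is at least $\rho/2$. In either case, using $\rho_*\le2\rho$,
$$\min\{|F-\tilde F|,\ |F+\tilde F|\}\lesssim\varepsilon+e\rho_*.\tag{12}$$

*Step 4: the rule.* Choose $C_0$ large, and then $C_1$ much larger. There are three cases.

(i) If $\rho_*\ge C_0\varepsilon$, return the Bayes rule of $\theta'=\tilde\theta$. Here $|\gamma-\gamma'|\lesssim e$ by Step 2. The bound in (12) must hold for $F-\tilde F$. Otherwise (11) would give $2\rho_*\lesssim\varepsilon+e\rho_*$, which is false for large $C_0$. So $|F-F'|\lesssim e$.

(ii) If $\rho_*<C_0\varepsilon$ and $|\tilde F|<C_1\varepsilon$, return a constant rule. By (12) and (1), the true classes are within $O(\varepsilon)$ in total variation. The clustering error $\min\{\pi_1,\pi_2\}$ of this rule is therefore at most $\mathcal R^*+O(\varepsilon)$.

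(iii) If $\rho_*<C_0\varepsilon$ and $|\tilde F|\ge C_1\varepsilon$, return the Bayes rule of the model $\theta'$ given by $(\tilde\Gamma,\tilde F,\gamma')$, with $\gamma'$ defined in Step 5. By (12), we may label the true classes so that $|F-\tilde F|\lesssim\varepsilon$.

*Step 5: the weights in case (iii).* Let $\mu_0,\Sigma_0$ be the overall mean and covariance under $\tilde\theta$. Write the matrix part of $\tilde F$ as $\tilde\rho A$, with $\tilde\rho>0$ and $\|A\|_F=1$. Then $\tilde\rho\asymp\rho$ and $\tilde\rho\|A\|\lesssim\varepsilon$. Define the real polynomial
$$Q(x)=\mathbb E_G\big[(w^TAw)^3\big],\qquad w=x-\mu_0+\mathrm iG,\quad G\sim\mathcal N(0,\Sigma_0).$$
Let $\gamma'$ be the average of $Q/\tilde\rho^3$ over the third part, clipped to the range of $\gamma$ on $\Theta$. The covariances of $\theta'$ are within $O(\varepsilon)$ of $\Sigma_0$ in operator norm, so they are well conditioned.

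When $x$ is drawn from class $j$, the polynomial moments of $w$ are given by the Gaussian formulas with mean $a=\mu_j-\mu_0$ and covariance $R=\Sigma_j-\Sigma_0$. So the mean of $Q$ is $\kappa_1^3+3\kappa_1\kappa_2+\kappa_3$, where
$$\kappa_l=2^{l-1}(l-1)!\,\big[\operatorname{tr}\big((AR)^l\big)+l\,a^T(AR)^{l-1}Aa\big].$$

Write $F=(v,S)$, and put $N=S-v\mu_0^T-\mu_0v^T$. We have $\|v\|\lesssim\varepsilon$. By (10),
$$\|a\|\lesssim\varepsilon,\qquad\|R-s_jN\|_F\lesssim\varepsilon^2,\qquad\|N-\tilde\rho A\|_F\lesssim\varepsilon.$$
Hence the mean of $Q$ in class $j$ is $s_j^3\,\Xi+O(\varepsilon^2\rho^2)$, where
$$\Xi=(\operatorname{tr}AN)^3+6\operatorname{tr}(AN)\operatorname{tr}\big((AN)^2\big)+8\operatorname{tr}\big((AN)^3\big).$$
Since $\operatorname{tr}AN=\tilde\rho+O(\varepsilon)$ and $\|AN\|_F\le\|N\|\lesssim\varepsilon$, we have $\Xi=\tilde\rho^3(1+O(\varepsilon/\rho))$. Averaging over the classes gives
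$$\mathbb E_\theta Q/\tilde\rho^3=\gamma\big(1+O(\varepsilon/\rho)\big)+O(\varepsilon).$$

In each class, $w^TAw$ is a quadratic in Gaussian variables with mean $O(\rho)$ and variance $O(1)$. Jensen's inequality gives $\mathbb E_\theta Q^2\lesssim(1+\rho)^6$. The sample average of $Q/\tilde\rho^3$ thus has variance $O(\varepsilon^{-6}/n)=O(\varepsilon^8)$. By Chebyshev's inequality, we may assume that
$$|\gamma-\gamma'|\lesssim\varepsilon+|\gamma|\,\varepsilon/\rho.$$

*Step 6: the excess risk in cases (i) and (iii).* Put $\zeta=0$ in case (i) and $\zeta=\varepsilon/\rho\le1/C_1$ in case (iii). In both cases,
$$|\Gamma-\Gamma'|+|F-F'|\lesssim e,\qquad|\gamma-\gamma'|\lesssim e+\zeta|\gamma|,\qquad|\vartheta_j-\vartheta_j'|\lesssim e(1+\rho).$$
The log-odds $b=\log(\pi_1/\pi_2)$ satisfy $\gamma=-2\sinh(b/2)$. Therefore $b'=\lambda b+O(e)$ for some $\lambda$ with $|\lambda-1|\le C\zeta\le\frac12$.

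Put $h=\log(\phi_1/\phi_2)$ and $\ell=b+h$, and define $h',\ell'$ from $\theta'$. The excess risk is at most
$$\mathbb E_\theta\big[\min\{1,|\ell|\}\,\mathbf 1(\ell\ell'\le0)\big].\tag{13}$$

Consider the log-ratio of two of our Gaussians, with parameters $\vartheta$ and $\vartheta'$. It is a quadratic whose nonconstant part has norm $O(|\vartheta-\vartheta'|)$. Under any of our Gaussians, with parameter $\vartheta''$, its centered $L^4$ norm is $O(|\vartheta-\vartheta'|)$. Its mean differs from the KL divergence by $O(|\vartheta-\vartheta'||\vartheta-\vartheta''|)$. By (1), under $\theta$,
$$\|h\|_{L^2}\lesssim\rho(1+\rho),\qquad\|h-h'\|_{L^2}\lesssim e(1+\rho)^2.$$

Let $C_2$ be a large constant. If $\rho\le C_2$, we use the fact that $\ell'/\lambda$ has the same sign as $\ell'$. Then (13) is at most
$$\mathbb E_\theta|\ell-\ell'/\lambda|\lesssim e+\zeta\rho\lesssim e.$$

If $\rho>C_2$, then in each class $\ell$ has mean at least $2c\rho^2$ in absolute value, and centered $L^4$ norm $O(\rho)$. So $\Pr[|\ell|\le c\rho^2]\lesssim\rho^{-4}$. Since $|\ell|\le|\ell-\ell'|$ whenever $\ell\ell'\le0$, the quantity (13) is at most
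$$\|\ell-\ell'\|_{L^2}\,\Pr[|\ell|\le c\rho^2]^{1/2}+\Pr[|\ell-\ell'|>c\rho^2]\lesssim e.$$
Taking expectations completes the proof. ∎
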